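# How Many Snapshots Does the MNOMP Cost Need? Sharp Thresholds at One and Two DFT Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-snapshot Newtonized orthogonal matching pursuit (MNOMP) fits sinusoids to an $N\times T$ matrix by decreasing a least squares residual energy. In this paper, we ask how few snapshots can reproduce that energy, within a factor $1\pm\epsilon$, for every set of at most $K$ frequencies spaced at least $\Delta$ discrete Fourier transform (DFT) bins apart. General sketching results require order $K$ snapshots. We show that $O(\log^3K)$ random combinations of the snapshots suffice when $\Delta>2$, for arbitrary data. We then determine how the worst-case answer depends on the signal-to-noise ratio (SNR). It is polylogarithmic in $N$ at every SNR when $\Delta\ge2$. Until it reaches about $K$, it grows polylogarithmically with the SNR when $1<\Delta<2$ and polynomially when $\Delta\le1$. The lower bounds hold for every method of compression.

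**Keywords:** line spectrum, multiple measurement vectors, dimension reduction, displacement rank

## I. Introduction

Estimating frequencies from $T$ snapshots of an $N$-element array is a basic task in radar and communications. In white Gaussian noise, the maximum likelihood estimate minimizes the energy left by a least squares fit. The MNOMP algorithm of Zhu, Han, Blum and Xu [1], which extends NOMP [2], lowers this energy by adding sinusoids and refining those already found. Its running time is proportional to $T$, and [1] closes by proposing dimension reduction as future work.

This raises a question about the cost function itself: how many snapshots are needed to represent it? The simulations in [1] use minimum separations of one and two DFT bins. These turn out to be exactly the separations at which the answer changes.

### A. Related work

The cost depends on the data $Y$ only through $YY^H$, so $N$ snapshots always suffice [3]. It is also common to keep about $K$ singular vectors [4]. Random compression along the sensor dimension is studied in [5]. Toeplitz covariances can be estimated from polylogarithmically many snapshots [6], but this assumes uncorrelated sources and measures error relative to the whole covariance. A recent extension of MNOMP [7] concerns its detector.

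The closest results are projection-cost preserving sketches [8], [9]. They preserve the residuals of all $K$-dimensional subspaces with $O(K/\epsilon^2)$ random columns, and order $K$ is necessary for general subspaces. For the subspaces arising in $K$-means clustering, logarithmic dimension suffices [9], [10]. We know of no earlier bound sublinear in $K$ for subspaces spanned by sinusoids.

### B. Contributions

Let $L^*$ be the worst-case number of snapshots needed for $\epsilon=1/2$, when residuals below a fraction $\mu$ of the total energy may be ignored. Thus $1/\mu$ plays the role of the SNR. We prove the following bounds, with $\kappa=\min\{K,\mu^{-1/16}\}$.

| Separation | Lower bound on $L^*$ | Upper bound on $L^*$ |
|---|---|---|
| $\Delta>2$ | | $C\log^3(2K)$ |
| $\Delta=2$ | | $C\log^{21}N$ |
| $1<\Delta<2$ | $c\min\{K,\log(1/\mu)\}$ | $C\log^{21}(N/\mu)$ |
| $\Delta\le1$ | $c\kappa/\log(2\kappa)$ | $C\mu^{-2}\log^3(2K/\mu)$ |

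- The upper bounds use a Gaussian sketch that is independent of the data. Separation constrains only the fitted frequencies.
- The lower bounds allow the compressed matrix to be any function of the data.
- Both thresholds are sharp, including their endpoints. Take $K=N$. For $\mu=0$, $L^*$ is polylogarithmic if $\Delta\ge2$ and linear otherwise. For $\mu=1/N$, it is polylogarithmic if and only if $\Delta>1$.

*Outline:* Section II states the problem, and Section III studies the residual projector. Sections IV and V prove the upper and lower bounds. Section VI concludes.

*Notation:* Frequencies are measured in DFT bins, so $x\in\mathbb R/N\mathbb Z$, and $|x-x'|$ is the wrap-around distance. Put $z(x)=e^{2\pi{\rm j}x/N}$ and $\hat\phi(x)=\sum_t\phi_tz(x)^{-t}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $|M|$ for the entrywise modulus, and $\circ$ for the entrywise product. Positive constants $c,C$ depend at most on $\Delta$.

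## II. Problem Setup

Let $a(x)=N^{-1/2}(z(x)^t)_{0\le t<N}$, and let $F=[a(0),\dots,a(N-1)]$ be the unitary DFT matrix. For a frequency set $S$, let $A_S=[a(x)]_{x\in S}$, and let $P_S$ project onto the orthogonal complement of its range. After its least squares update, MNOMP has residual energy
$$J_Y(S)=\|P_SY\|_F^2,\qquad Y\in\mathbb C^{N\times T}.$$
Let $\mathcal S$ consist of all sets of at most $K$ frequencies with pairwise distances at least $\Delta$, including the empty set. We call $\tilde Y\in\mathbb C^{N\times L}$, $L\ge1$, an *$(\epsilon,\mu)$-surrogate* of $Y$ if
$$|J_{\tilde Y}(S)-J_Y(S)|\le\epsilon\big(J_Y(S)+\mu\|Y\|_F^2\big)\quad\text{for all }S\in\mathcal S.$$
If noise keeps every residual above $\mu\|Y\|_F^2$, this is a relative error of at most $2\epsilon$. A nearly optimal fit to $\tilde Y$ is then nearly optimal for $Y$.

Three standard tools are used. The Appendix gives details for the first and third.

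*Large sieve* [11], [12]. Let $v_n(x)=(z(x)^t)_{0\le t<n}$ and $V_n(S)=[v_n(x)]_{x\in S}$. If $S$ is $\Delta$-separated, then
$$(n+1-N/\Delta)\|u\|^2\le\|V_n(S)u\|^2\le(n+N/\Delta)\|u\|^2.\tag{1}$$

*Gaussian sketches.* Let $\Pi\in\mathbb C^{T\times L}$ have independent $\mathcal{CN}(0,1/L)$ entries, and put $E=\Pi\Pi^H-I$. For fixed unit vectors $u,v$ and $0<t\le1$, Bernstein's inequality gives
$$\Pr\{|u^HEv|>t\}\le4e^{-cLt^2},\qquad\mathbb E|u^HEv|^4\le C.\tag{2}$$

*Smooth windows.* Fix an integer $m\ge2$. A *step of width $h$* is an integer translate of the distribution function of a sum of $m$ independent uniform variables on $\{0,\dots,\lfloor h/m\rfloor\}$. If $\chi$ is the difference of two steps of width at least $h$, then
$$|\hat\chi(x)|\le Ne^{-m}/|x|\quad\text{for }|x|\ge2mN/h.\tag{3}$$

Throughout, $N\ge2$, $1\le K\le N$, $0\le\mu\le1$ and $0<\epsilon,p\le1/2$. We may assume $\Delta\le3$, since increasing $\Delta$ shrinks $\mathcal S$. We may also assume $N\ge C$. For smaller $N$, the lower bounds are trivial, and the upper bounds follow from (2) on an orthonormal basis of the range of $Y^H$.

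## III. The Residual Projector

### A. Arbitrary frequency sets

We begin with a form of the Christoffel–Darboux identity [13].

**Lemma 1.** Let $|S|<N$ and $b(x)=P_Sa(x)$. Then $\rho:=\|P_Se_0\|=\|P_Se_{N-1}\|>0$. With $z=z(x)$ and $z'=z(x')$,
$$\rho^2(z-z')\,b(x)^Hb(x')=z\,\overline{b_0(x)}\,b_0(x')-z'\,\overline{b_{N-1}(x)}\,b_{N-1}(x').$$

*Proof.* The range of $P_S$ consists of the vectors $\phi$ with $\hat\phi=0$ on $S$. It contains a vector with $\phi_0\ne0$ and is invariant under conjugate time reversal. This proves the first claim.

Let $P'$ project onto its subspace $\{\phi_{N-1}=0\}$. The downward shift $Z$ maps this subspace isometrically onto its subspace $\{\phi_0=0\}$. Hence
$$P_S=P'+\rho^{-2}P_Se_{N-1}e_{N-1}^HP_S=ZP'Z^H+\rho^{-2}P_Se_0e_0^HP_S.$$
Multiply by $a(x)^H$ and $a(x')$, and eliminate $P'$ using $a(x)^HZP'=z^{-1}a(x)^HP'$. ∎

The entrywise modulus of a general rank-$K$ projector can have norm of order $\sqrt K$. For sinusoids in the DFT basis the norm is logarithmic. The reason is the off-diagonal structure familiar from fast Toeplitz solvers [14].

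**Lemma 2.** Let $|S|\le K$. Let the nodes $x_i$ be the $N$ integers, with $d_i=1$, together with at most $K$ further $1$-separated points, with $d_i>0$. Let $\Gamma$ be the Gram matrix of the vectors $b_i=P_Sa(x_i)/d_i$. If $\|\Gamma\|\le C$, then $\big\||\Gamma|\big\|\le C\log(2K)$.

*Proof.* Assume $|S|<N$, since otherwise $\Gamma=0$. Write $z_i=z(x_i)$. Pairs at distance at most $8$ contribute norm $O(1)$, because each row has $O(1)$ of them.

Consider distances in $(\ell,2\ell]$, where $8\le\ell\le N/2$. Partition the circle into arcs of length between $\ell/8$ and $\ell/4$. Each arc has $O(1)$ partner arcs containing a node at such a distance from one of its nodes. On the block of two partners, the matrix $[(z_i-z_k)\Gamma_{ik}]$ has rank at most two by Lemma 1. Subtracting a common center from $z_i$ and $z_k$ shows that its spectral norm, and hence its Frobenius norm, is $O(\ell/N)$. Since $|z_i-z_k|\ge c\ell/N$ there, the block of $\Gamma$ has Frobenius norm $O(1)$. Each dyadic scale therefore contributes $O(1)$.

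It remains to treat distances above $R=CK^5$, which occur only if $N>2R$. By [15], for each $n\ge1$ there is a polynomial $h$ of degree $n$ with $h(0)=1$, $h(1)=0$ and
$$\max_{|z|=1}|h(z)|=\cos\big(\pi/(2n+2)\big)^{-n-1}\le e^{2/n}.$$
Take $n=\lfloor(N-1)/(K+1)\rfloor$. For any $|S'|\le K+1$, a product of rotations of $h$ gives a vector $\phi$ in the range of $P_{S'}$ with $\phi_0=1$ and $\|\phi\|\le e^{CK^2/N}$. Thus
$$\|(I-P_{S'})e_0\|^2=\|(I-P_{S'})e_{N-1}\|^2\le CK^2/N.\tag{4}$$
In particular, $\rho\ge1/2$.

Put $f_i=\sqrt N\,b_{i,0}$, $g_i=\sqrt N\,z_ib_{i,N-1}$ and $\gamma_i=|f_i-1|+|g_i-1|$. Over the integer nodes, Parseval's identity and (4) give $\sum\gamma_i^2\le CK^2$. At any other node, $b_i$ has bounded norm and lies in the span of $K+1$ sinusoids, so (4) gives $\gamma_i\le CK$. By Lemma 1,
$$|\Gamma_{ik}|\le\frac{C|\bar f_if_k-\bar g_ig_k|}{|x_i-x_k|}\le\frac{CK(\gamma_i+\gamma_k)}{|x_i-x_k|}.$$
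The squares of the entries at distance above $R$ thus sum to at most $CK^5/R=O(1)$. ∎

### B. Two separated sets

Put $d_S(x)=\min\{1,\operatorname{dist}(x,S)\}$. The next lemma is a discrete Ingham inequality with a weakened gap condition, in the spirit of [16]. We prove it by spatial smoothing, which also covers $\Delta=2$.

**Lemma 3.** Let $\Delta\ge2$, $\eta=\frac12-\frac1\Delta+\frac1N$ and $S,S_0\in\mathcal S$. Then
$$c\eta^4\sum_{x\in S_0}d_S(x)^2|u_x|^2\le\|P_SA_{S_0}u\|^2\le C\sum_{x\in S_0}d_S(x)^2|u_x|^2.$$

*Proof.* For the upper bound, (1) handles the points with $d_S(x)\ge1/2$. For every other $x$, let $\lambda\in S$ be nearest to it and write
$$P_Sa(x)=(x-\lambda)\int_0^1P_S\,\dot a\big(x+s(\lambda-x)\big)\,ds.$$
Here $\dot a=\operatorname{diag}(2\pi{\rm j}t/N)\,a$, and for fixed $s$ the arguments are $1$-separated. So (1) applies again.

For the lower bound, let $\delta_n(x,S)$ be the distance from $v_n(x)$ to the range of $V_n(S)$. Suppose $r=V_n(S')u-V_n(S'')u''$, where $S'$ is $\Delta$-separated and $n=n_1+n_2-1$. Each entry of $r$ occurs at most $n_1$ times in its $n_1\times n_2$ Hankel matrix. Projecting the columns of that matrix away from $V_{n_1}(S'')$ leaves the projection of $V_{n_1}(S')\operatorname{diag}(u)V_{n_2}(S')^T$. By (1),
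$$n_1\|r\|^2\ge(n_2+1-N/\Delta)\sum_{x\in S'}|u_x|^2\,\delta_{n_1}(x,S'')^2.\tag{5}$$

First take $n=\lfloor N/2\rfloor+1$, $r=V_n(S)u-v_n(x)$ and $n_1=2+\lfloor(\eta N-1)/2\rfloor$. Then $n_1\ge\max\{2,\eta N/2\}$ and $n_2+1-N/\Delta\ge\eta N/2$. The elementary bound
$$\delta_{n_1}(\lambda,\{x\})^2\ge cn_1\min\{1,n_1|\lambda-x|/N\}^2\tag{6}$$
and (5) give $\|r\|^2\ge c\eta^3Nd_S(x)^2\|u\|^2$. Also $\sqrt n\le\|r\|+\sqrt{2N}\|u\|$ by (1). Hence $\delta_n(x,S)^2\ge c\eta^3Nd_S(x)^2$.

Now apply (5) to $r=\sqrt NP_SA_{S_0}u$, with $n_1=\lfloor N/2\rfloor+1$ and $n_2=\lceil N/2\rceil$. Since $n_2+1-N/\Delta\ge\eta N$, the claim follows. ∎

We will write $Y=\sum_i\sigma_ia(x_i)u_i^H$, with $\sigma_i\ge0$ and unit vectors $u_i\in\mathbb C^T$, and set
$$w_i=d_i\sigma_i,\qquad W(S)=\sum_iw_i^2.$$
Two choices are needed.

- In the *grid representation*, the nodes are the integers and $d_i=1$. Then $W(S)=\|Y\|_F^2$.
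- In the *fitted representation*, $\Delta\ge2$ and $S_0$ minimizes $J_Y$ over $\mathcal S$. We expand $(I-P_{S_0})Y$ on $S_0$, with $d_i=d_S(x_i)$, and $P_{S_0}Y$ on the integers, with $d_i=1$.

The second choice follows the splitting around an optimal solution in [9]. In both, only the $d_i$ can depend on $S$. Optimality of $S_0$ gives $\|P_S(I-P_{S_0})Y\|_F\le2\sqrt{J_Y(S)}$. By Lemma 3, the fitted representation therefore satisfies
$$W(S)\le C\eta^{-4}J_Y(S)\quad\text{for all }S\in\mathcal S.\tag{7}$$

## IV. Upper Bounds

### A. Bounds independent of the array size

**Theorem 1.** Let $L\ge C\epsilon^{-2}\log^2(2K)\log(2K/(\epsilon p))$. For every $Y$, each of the following holds with probability at least $1-p$.

(a) $|J_{Y\Pi}(S)-J_Y(S)|\le\epsilon\|Y\|_F^2$ for all $|S|\le K$, separated or not.

(b) If $\Delta>2$, then $Y\Pi$ is an $(\epsilon,0)$-surrogate of $Y$.

*Proof.* Use the grid representation for (a) and the fitted one for (b). Nodes with $d_i=0$ are annihilated by $P_S$ and can be dropped from $\Gamma$. With $\xi_{ik}=u_i^HEu_k$,
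$$J_{Y\Pi}(S)-J_Y(S)=\sum_{i,k}\Gamma_{ki}\,w_iw_k\,\xi_{ik}.$$
We have $\|\Gamma\|\le C$, trivially in (a) and by Lemma 3 in (b). Subtracting the identity on the integer nodes from $\Gamma$ leaves a matrix of rank at most $3K$, whose Frobenius norm is at most $C\sqrt K$.

Put $\pi_i=1$ on $S_0$. On the integer nodes, let $\pi_i$ be probability weights proportional to $\sigma_i^2$, chosen arbitrarily if these all vanish. Then $\sum\pi_i\le K+1$ and $w_i^2\le\pi_iW(S)$. Let $\xi'_{ik}=|\xi_{ik}|\mathbf 1\{|\xi_{ik}|>t\}$. Using Lemma 2 for the small $\xi_{ik}$ and Cauchy–Schwarz for the others, the error is at most
$$W(S)\Big[Ct\log(2K)+\sum_i\pi_i\xi'_{ii}+C\sqrt K\Big(\sum_{i,k}\pi_i\pi_k\xi_{ik}'^2\Big)^{1/2}\Big].$$
The bracket does not depend on $S$. By (2), its last two terms have expectation at most $CK^{3/2}e^{-cLt^2}$. By Markov's inequality, their sum is at most $t$ with probability at least $1-p$ once $L\ge Ct^{-2}\log(2K/(tp))$. Take $t=c\epsilon/\log(2K)$, and use (7) for (b). ∎

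Part (a), with $\epsilon\mu$ in place of $\epsilon$, gives the last upper bound in the table.

**Remark 1.** A matrix of $T$ independent $\mathcal{CN}(0,\Sigma)$ snapshots, divided by $\sqrt T$, has the law of $\Sigma^{1/2}\Pi$ with $L=T$. So for $\Delta>2$ and fixed $\epsilon,p$, the sample cost is uniformly within a factor $1\pm\epsilon$ of its limit $\operatorname{tr}(P_S\Sigma)$ after $O(\log^3(2K))$ snapshots. This holds for arbitrary source powers and correlations.

### B. Separation above one bin

Below two bins, the estimate (7) is no longer available. We instead expand the residual in wave packets and show that each coefficient lies in a small ellipsoid whose shape does not depend on $S$.

**Theorem 2.** For every $Y$, each of the following holds with probability at least $1-p$.

(a) If $\Delta>1$, $\mu>0$ and $L\ge C\epsilon^{-2}\log^{20}(N/\mu)\log(N/p)$, then $Y\Pi$ is an $(\epsilon,\mu)$-surrogate.

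(b) If $\Delta=2$ and $L\ge C\epsilon^{-2}\log^{20}N\,\log(N/p)$, then $Y\Pi$ is an $(\epsilon,0)$-surrogate.

*Proof.* For either representation and $L$ as in (a), we bound the error by $\epsilon(J_Y(S)+\mu W(S))$. The grid representation then gives (a). The fitted one gives (b) by (7), on taking $\mu=N^{-4}$ and rescaling $\epsilon$.

Put $\beta=(1-1/\Delta)/10$ and $m=\lceil C_0\log(N/\mu)\rceil$. Call a quantity *negligible* if it is $O(N^Ce^{-m})$ with constants independent of $C_0$. We take $C_0$ sufficiently large.

*Step 1: wave packets.* Take the sharp step at $0$, which has width $1$. Take also the steps of width $2^s$ rising within $[2^s,2^{s+1}]$, for $2\le2^{s+1}\le N/2$, and the mirrored steps at the other end of $[0,N)$. Successive differences give $O(\log N)$ windows $\chi_s$ that sum to $1$ on $[0,N)$.

Each window has $|\chi_s|\le1$ and is supported on an interval $I_s$ of $\ell_s$ samples that leaves at least $N/8$ samples free at one end. It satisfies (3) with $h=c\ell_s$, and $\sum_s\ell_s\le CN$.

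For $\alpha=(s,k)$ with $0\le k<\ell_s$, define
$$\nu_\alpha=kN/\ell_s,\qquad\psi_\alpha(t)=\ell_s^{-1/2}\mathbf 1_{I_s}(t)z(\nu_\alpha)^t,\qquad\phi_\alpha=\chi_s\psi_\alpha.$$
Then $\sum_\alpha\psi_\alpha\phi_\alpha^H=I$. Moreover,
$$|a(n)^H\psi_\alpha|\le\sqrt{\ell_s/N}\,\min\{1,N/(\ell_s|n-\nu_\alpha|)\}.$$
For each $s$, the Schur test bounds the norm of this nonnegative matrix by $C\log N$. With $\Psi=[\psi_\alpha]$, Lemma 2 gives
$$\big\||\Psi^HP_S\Psi|\big\|\le\big\||F^H\Psi|\big\|^2\,\big\||F^HP_SF|\big\|\le Cm^4.\tag{8}$$

*Step 2: making the packets vanish on $S$.* Let $0\le\chi\le1$ be a difference of steps of width $\beta N$. Choose it to vanish on the first and last $\beta N$ samples and to equal $1$ on at least $(1-5\beta)N$ consecutive samples. By (1), the matrix $G=A_S^H\operatorname{diag}(\chi)A_S$ has spectrum in $[5\beta,2]$. Put
$$R=I-\operatorname{diag}(\chi)A_SG^{-1}A_S^H,\qquad\varphi_\alpha=R\phi_\alpha.$$
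Then $\|\varphi_\alpha\|\le C$ and $A_S^H\varphi_\alpha=0$. Since $RP_S=P_S$,
$$P_SY=\sum_\alpha P_S\psi_\alpha\,(Y^H\varphi_\alpha)^H.\tag{9}$$

By (3), the entries of $G$ at distance above $Cm$ are negligible. As in [17], truncate $G^{-1}=\frac12\sum_r(I-G/2)^r$ after $Cm$ terms. This shows that the entries of $G^{-1}$ at distance above $Cm^2$ are negligible. In the formula
$$\hat\varphi_\alpha(x)=\hat\phi_\alpha(x)-\frac1N\sum_{\lambda,\lambda'\in S}\hat\chi(x-\lambda)(G^{-1})_{\lambda\lambda'}\hat\phi_\alpha(\lambda'),$$
every term is therefore negligible when $|x-\nu_\alpha|\ge Cm^2N/\ell_s$.

Let $\mathcal B_\alpha$ be the arc about $\nu_\alpha$ whose radius exceeds this by $2$. Since $|\hat\varphi_\alpha''|\le C\sqrt N$, a difference quotient with step $e^{-m/2}$ gives $|\hat\varphi_\alpha'|\le N^Ce^{-m/2}$ within distance $1$ of the complement of $\mathcal B_\alpha$. Everywhere, $|\hat\varphi_\alpha|+|\hat\varphi'_\alpha|\le C\sqrt N$.

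Define $g_\alpha=(\sigma_i\hat\varphi_\alpha(x_i)/\sqrt N)_i$ and $U=[u_i]$, so that $Y^H\varphi_\alpha=Ug_\alpha$. As $\hat\varphi_\alpha$ vanishes on $S$ and $d_i\ge d_S(x_i)$,
$$|g_{\alpha,i}|\le Cw_i\ \text{ for all }i,\qquad|g_{\alpha,i}|\le N^Ce^{-m/2}w_i\ \text{ if }x_i\notin\mathcal B_\alpha.\tag{10}$$

Next, $R^Ha(n)=a(n)-A_S\gamma$ with $\gamma=G^{-1}A_S^H\operatorname{diag}(\chi)a(n)$. Here $\|\gamma\|\le C$, and all but $Cm^2$ entries are negligible. So $\|\gamma\|_1\le Cm$, and the entries of $R^Ha(n)$ are $O(m/\sqrt N)$. Hence
$$\sum_k|\hat\varphi_{s,k}(n)|^2=N\|\chi_sR^Ha(n)\|^2\le Cm^2\ell_s.\tag{11}$$

*Step 3: the ellipsoids.* Let $q=\lfloor\beta N\rfloor$. We can shift $\varphi_\alpha$ by up to $q$ samples towards the free end of $I_s$ without leaving $[0,N)$. These shifts remain in the range of $P_S$. Each unit shift multiplies $g_\alpha$ by $Z=\operatorname{diag}(z(x_i)^{\pm1})$, with the sign determined by $s$.

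Let $D_\alpha$ be diagonal, with entries $\mu/N^2$ at nodes in $\mathcal B_\alpha$ and $N^2$ elsewhere. Put
$$B=U^HU/\ell_s,\qquad Q_\alpha=D_\alpha+\sum_{r=0}^{q-1}Z^{-r}BZ^r.$$
The matrix $Q_\alpha$ does not depend on $S$.

On the shifted packets, $Y^H$ agrees with $(P_SY)^H$. Extending the sum to all cyclic shifts and applying Parseval's identity gives
$$g_\alpha^H(Q_\alpha-D_\alpha)g_\alpha\le\frac1{\ell_s}\sum_{n=0}^{N-1}\|a(n)^HP_SY\|^2\,|\hat\varphi_\alpha(n)|^2.$$
Together with (10) and (11), this yields
$$\sum_\alpha g_\alpha^HQ_\alpha g_\alpha\le Cm^3\big(J_Y(S)+\mu W(S)\big).\tag{12}$$

We bound $M_\alpha=UQ_\alpha^{-1/2}$ by the log-determinant argument used for online leverage scores [18]. Let $Q^{(r)}$ be $D_\alpha$ plus the first $r$ terms of the sum. The shift structure gives $Q^{(r)}-B=Z^{-1}Q^{(r-1)}Z$. Thus, for $1\le r\le q$,
$$\operatorname{tr}(Q_\alpha^{-1}B)\le\operatorname{tr}\big((Q^{(r)})^{-1}B\big)\le-\log\det\big(I-(Q^{(r)})^{-1}B\big)=\log\frac{\det Q^{(r)}}{\det Q^{(r-1)}}.$$
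Average over $r$ and apply Hadamard's inequality. There are at most $2N$ nodes, of which at most $Cm^2N/\ell_s$ lie in $\mathcal B_\alpha$. Therefore
$$\|M_\alpha\|_F^2\le\frac{\ell_s}q\sum_i\log\Big(1+\frac{q}{\ell_s(D_\alpha)_{ii}}\Big)\le Cm^3.\tag{13}$$

*Step 4: the sketch.* The matrices $M_\alpha$ have $O(N^2)$ columns in all. If $L\ge Ct^{-2}\log(N/p)$, then with probability at least $1-p$, every pair $u,v$ of them satisfies $|u^HEv|\le t\|u\|\|v\|$. On this event, (13) gives $\|M_\alpha^HEM_{\alpha'}\|\le Ctm^3$.

Since $Y^H\varphi_\alpha=M_\alpha Q_\alpha^{1/2}g_\alpha$, equation (9) bounds the error, for all $S\in\mathcal S$, by
$$Ctm^3\sum_{\alpha,\alpha'}|\psi_{\alpha'}^HP_S\psi_\alpha|\,\|Q_\alpha^{1/2}g_\alpha\|\,\|Q_{\alpha'}^{1/2}g_{\alpha'}\|.$$
By (8) and (12), this is at most $Ctm^{10}(J_Y(S)+\mu W(S))$. Take $t=c\epsilon/m^{10}$. ∎

## V. Lower Bounds

### A. Reduction to the Hessian

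Let $S_0=\{x_1,\dots,x_k\}$ with $k\le K$. Put $A=A_{S_0}$, $\dot A=[\dot a(x_i)]$ and $B=P_{S_0}\dot A$. For an amplitude matrix $X$, define the real symmetric matrix $H_X$ by
$$\delta^TH_X\delta=\|B\operatorname{diag}(\delta)X\|_F^2,\qquad\delta\in\mathbb R^k.$$

**Lemma 4.** Let $0<t\le c$. Suppose $S_0$ is $(\Delta+2t)$-separated, the singular values of $A$ lie in $[c,C]$, and $Y=AX$ has $\|Y\|_F=1$. Suppose $\mu\le t^4$ and $\tilde Y\in\mathbb C^{N\times L}$ satisfies
$$|J_{\tilde Y}-J_Y|\le\tfrac12J_Y+2\mu\quad\text{on }\mathcal S.\tag{14}$$
Then some $\tilde X\in\mathbb C^{k\times L}$ with $\|\tilde X\|_F\le C$ satisfies
$$\tfrac12H_X-CtI\preceq H_{\tilde X}\preceq\tfrac32H_X+CtI.$$

*Proof.* Applying (14) at $\emptyset$ and $S_0$ gives $\tilde Y=A\tilde X+\tilde Z$ with $\|\tilde X\|_F\le C$ and $\|\tilde Z\|_F\le Ct^2$. For a real unit vector $\delta$, the set $S=\{x_i+t\delta_i\}$ belongs to $\mathcal S$. We have $A_S=A+t\dot A\operatorname{diag}(\delta)+O(t^2)$ and $\|P_S-P_{S_0}\|\le Ct$. So
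$$P_SA=P_S(A-A_S)=-tB\operatorname{diag}(\delta)+O(t^2).$$
Hence $J_Y(S)=t^2\delta^TH_X\delta+O(t^3)$, and likewise for $\tilde Y$ and $\tilde X$. Substitute in (14). ∎

**Remark 2.** Every $(1/2,\mu)$-surrogate satisfies (14), even if a nonnegative constant may be added to its cost, as in [9]. So does every $(1/2,0)$-surrogate of $[Y,\sqrt{\mu/N}\,I]$. The bounds below therefore also apply to relative approximation of a signal covariance plus white noise at total SNR $1/\mu$.

### B. Separation below two bins

Few snapshots force the Hessian to have low displacement rank. We construct data whose Hessian is far from every such matrix.

**Theorem 3.** If $1<\Delta<2$, there is a $Y$ for which every $(1/2,\mu)$-surrogate has at least $c\min\{K,\log(1/\mu)\}$ columns.

*Proof.* Let $k=\lfloor\min\{K/8,\log(1/\mu)\}\rfloor$, which we may assume is large. Choose an integer $n_0$ such that $\lambda=N/n_0$ lies in the middle third of $(\Delta,2)$. Put $x_i=\lambda(i-1)$, so that $0\le x_i<N/4$. By (1), $A$ is well conditioned. Let $M=B^HB$.

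*Step 1: the diagonal of $M$.* Every vector in the range of $A$ has period $n_0$. For each of the $N-n_0$ disjoint pairs $(t,t+n_0)$, the two entries of $\dot a(x_i)$ differ in modulus of their difference by $2\pi n_0N^{-3/2}$. Hence $M_{ii}\ge c$.

*Step 2: small eigenvalues.* Fix $\gamma>0$, depending only on $\Delta$, with $(1+\gamma)(\lambda+2\gamma)\le2-2\gamma$. Put $N'=\lfloor(1+\gamma)N\rfloor$ and $m=\lfloor\gamma^2k/6\rfloor$. Let $\chi$ be a difference of steps of width $\gamma N/3$ that equals $1$ on $[0,N)$ and is supported on at most $N'$ consecutive integers. The inverse DFT of length $N'$ gives
$$a(x)=\frac1{N'}\sum_{l=0}^{N'-1}\hat\chi(y_l-x)\,a(y_l),\qquad y_l=lN/N'.$$
For $x\in[0,\lambda k]$, (3) shows that the terms with $y_l\notin[-\gamma k,(\lambda+\gamma)k]$ sum to a vector of norm $O(e^{-m})$. The remaining $a(y_l)$ span a space of dimension at most $(2-\gamma)k$. By a difference quotient with step $e^{-m/2}$, each $\dot a(x_i)$ is within $O(e^{-m/2})$ of the same space.

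It follows that, on a subspace of $\mathbb C^{2k}$ of dimension at least $\gamma k$,
$$\|Au+\dot Av\|\le C\sqrt k\,e^{-m/2}\|(u,v)\|.$$
On this subspace $\|u\|\le C\|v\|$, so $v$ determines $u$. Also $\|Bv\|\le\|Au+\dot Av\|$. Thus $M$ has at least $c_1k$ eigenvalues below $e^{-c_1k}$, for some constant $c_1>0$.

*Step 3: displacement rank.* Since $P_{S_0}a(x_i+h)/h$ tends to the $i$th column of $B$, Lemma 1 shows that $[(z(x_i)-z(x_l))M_{il}]$ has rank at most two. Put
$$\tau_i=\frac Nk\tan\frac{\pi x_i}N,\qquad\zeta_i=\frac{1+{\rm j}\tau_i}{1-{\rm j}\tau_i},\qquad\Lambda=\operatorname{diag}(\zeta_i).$$
The $\tau_i$ lie in $[0,8]$ and are at least $\pi/k$ apart, so the $\zeta_i$ are $c/k$-separated on the unit circle. They are Möbius images of the $z(x_i)$. Thus $\zeta_i-\zeta_l$ equals $z(x_i)-z(x_l)$ times a factor depending on $i$ and a factor depending on $l$. Hence $\Lambda M-M\Lambda$ has rank at most two, and
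$$\operatorname{rank}(\Lambda^{-s}M\Lambda^s-M)\le2|s|.\tag{15}$$

Now move the time origin to the center of the array. This multiplies the columns of $A$ and $B$ by phases and preserves all the properties above. The kernel $a(x)^Ha(x')$ becomes real, so $M$ is real and $H_X=M\circ\Re(XX^H)$.

*Step 4: the data.* For $\theta>0$, define the real matrix $\Sigma_{il}=\sum_{s\in\mathbb Z}e^{-\theta|s|}\bar\zeta_i^s\zeta_l^s$. Applying (1) to the terms $0\le s<C_1k$, for a large constant $C_1$, gives $\Sigma\succeq e^{-\theta C_1k}I$. Fix $\theta$ by $\theta C_1=\min\{c_1/2,1/8\}$. The Schur product theorem and Step 1 give
$$H:=M\circ\Sigma=\sum_se^{-\theta|s|}\Lambda^{-s}M\Lambda^s\succeq ce^{-\theta C_1k}I.\tag{16}$$
Take $X=\sigma\Sigma^{1/2}$, with $\sigma$ chosen so that $Y=AX$ has unit norm. Then $\sigma^2\ge c/k$ and $H_X=\sigma^2H$. For any surrogate, Lemma 4 with $t=e^{-k/4}$ gives
$$\tfrac14H\preceq\tilde H\preceq2H,\qquad\tilde H=\sigma^{-2}H_{\tilde X}.\tag{17}$$

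*Step 5: counting dimensions.* Fix a constant integer $r$ with $e^{\theta r}>32$, and put $\mathcal T(H)=\Lambda^{-r}H\Lambda^r+\Lambda^rH\Lambda^{-r}$. The matrix $\tilde H$ is a sum of $2L$ matrices $DMD$ with $D$ real and diagonal. By (15), $\mathcal T(\tilde H)-2\tilde H$ has rank at most $8rL$.

Suppose $8rL+2r^2<c_1k$. Then the span of the eigenvectors from Step 2 contains a unit vector $v$ annihilated by $\mathcal T(\tilde H)-2\tilde H$ and by every matrix in (15) with $|s|<r$. By (17),
$$v^H\mathcal T(H)v\le4v^H\mathcal T(\tilde H)v=8v^H\tilde Hv\le16v^HHv.$$
On the other hand, the nonnegative numbers $m_s=v^H\Lambda^{-s}M\Lambda^sv$ are at most $e^{-c_1k}$ for $|s|<r$. By (16), for large $k$,
$$v^H\mathcal T(H)v\ge e^{\theta r}\sum_{|s|\ge r}e^{-\theta|s|}m_s\ge e^{\theta r}\big(v^HHv-2re^{-c_1k}\big)>16v^HHv.$$
This contradiction shows that $L\ge ck$. ∎

### C. Separation of at most one bin

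**Theorem 4.** If $\Delta\le1$, there is a $Y$ for which every $(1/2,\mu)$-surrogate has at least $c\kappa/\log(2\kappa)$ columns, where $\kappa=\min\{K,\mu^{-1/16}\}$.

*Proof.* Let $n=\lfloor\kappa/6\rfloor$, which we may assume is large. Take $x_i=(1+n^{-4})i$ for $1\le i\le3n$, with $X=I/\sqrt{3n}$ and $t=n^{-4}/2$. Then $S_0$ is $(1+2t)$-separated and $\mu\le t^4$.

Let $A^\circ,B^\circ$ be the matrices for the integer frequencies $1,\dots,3n$. Then $\|A-A^\circ\|_F\le Cn^{-5/2}$. So $A$ is well conditioned, and each column of $B-B^\circ$ has norm $O(n^{-5/2})$. The nonzero rows of $F^HB^\circ$ are
$$(F^HB^\circ)_{li}=\frac{2\pi{\rm j}}N\,\frac{z(l)}{z(i)-z(l)},\qquad l\notin\{1,\dots,3n\}.$$
The row $l=0$ shows that every column of $B$ has norm at least $c/n$. Hence $H_X\succeq cn^{-3}I$, and Lemma 4 gives $H_{\tilde X}\succeq cn^{-3}I$.

Let $z_*=z((3n+1)/2)$. For $n<i\le2n$ and $l$ as above, $|z(i)-z_*|\le(\pi/6)|z(l)-z_*|$. Expand $1/(z(l)-z(i))$ as a geometric series about $z_*$, and keep $r=\lceil4\log n\rceil$ terms. Each of the middle $n$ columns of $B$ is then within $O(n^{-5/2})$ of the corresponding column of a matrix $B_r$ of rank at most $r$.

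For real $\delta$ supported on these columns, the equation $B_r\operatorname{diag}(\delta)\tilde X=0$ imposes at most $2rL$ real linear conditions. If $2rL<n$, it has a unit solution. That solution satisfies $\delta^TH_{\tilde X}\delta\le Cn^{-5}$, a contradiction. Hence $L\ge n/(2r)$. ∎

## VI. Conclusion

On frequency sets separated by at least two DFT bins, polylogarithmically many snapshots reproduce the MNOMP cost of any data. Between one and two bins the same is true at polynomial SNR, but not at arbitrary SNR. At one bin or less it fails already at polynomial SNR.

The thresholds are exact, while the exponents are not optimized. We also do not know whether a bounded number of well-designed snapshots suffices above two bins. The guarantees concern the cost function. They do not assert that MNOMP follows the same path on a surrogate, or that compression retains the statistical accuracy of all $T$ snapshots.

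## VII. Appendix: Standard Estimates

*Inequality (1).* For any $n$ consecutive times, [11] gives the bounds $n\pm N/\Delta$. The extra $1$ comes from Cohen's dilation trick [12]. Apply the lower bound to the $(\Delta/h)$-separated frequencies $(x+lN)/h$, $0\le l<h$, with coefficients $u_x$ and times $-h<t<hn$. Only multiples of $h$ contribute, so
$$h^2\|V_n(S)u\|^2\ge\big(h(n+1)-1-hN/\Delta\big)\,h\|u\|^2.$$
Divide by $h^2$ and let $h\to\infty$.

*Inequality (3).* The transform of each uniform distribution has modulus at most $mN/(2h|x|)\le1/4$. Taking first differences gives $|1-z(x)|\,|\hat\chi(x)|\le2\cdot4^{-m}$. Finally, $|1-z(x)|\ge4|x|/N$.

*Inequality (6).* Put $n=n_1\ge2$ and $\omega=2\pi|\lambda-x|/N$. The squared distance equals $n^{-1}\sum_{s,t<n}(1-\cos((s-t)\omega))$. If $n\omega\le\pi$, use $1-\cos u\ge2u^2/\pi^2$. Otherwise the normalized inner product of the two vectors is at most $1/(n\sin(\pi/2n))\le1/\sqrt2$.
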